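# The number of hidden conditions and the detection of a common mechanism

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a binary response is determined by several continuous causal factors and by $d$ unobserved real-valued conditions. The determining function is unknown but tame: it may, for example, be any finite combination of arithmetic operations, exponentials, logarithms and comparisons. We say that factors share a threshold when, in some individuals, the critical dose of one varies smoothly with the doses of the others. We prove that, if a mixed derivative of the unconfounded risk is non-zero on an open set, then the factors involved are covered by at most $d$ groups, each sharing a threshold. Neither monotonicity nor any assumption on the distribution of the conditions is needed. The bound is exact: a smooth risk surface with values in $(0,1)$ can be explained without a shared threshold if and only if it has no additive interaction of order above $d$. We also give a necessary and sufficient graphical criterion for such an interaction to be possible in a causal diagram with tame functional and stochastic nodes. Finally, for independent conditions that act monotonically, we derive inequalities involving finitely many risks. One of these can establish interference between monotone binary factors whose effects are exactly additive.

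*Keywords*: Biological mechanism; Causal diagrams; Deep determinism; Higher-order interaction; Interference; O-minimality.

## 1. INTRODUCTION

Let $R_{ab}$ be the risk of an event when two binary causal factors are set to $a$ and $b$. Under suitable assumptions, each of the inequalities

$$\text{Excess risk:}\quad R_{11}-R_{10}-R_{01}>0, \tag{1.1}$$

$$\text{Superadditivity:}\quad R_{11}-R_{10}-R_{01}+R_{00}>0 \tag{1.2}$$

shows that some individuals need both factors in order to experience the event (VanderWeele and Robins, 2008). Berzuini and Dawid (2013) formalize this as *interference*. They argue that it is meaningful only under *deep determinism*, in which the response is a function of the factors and of real, potentially measurable, context variables. They contrast this with *formal determinism*, in which the context is a mathematical device.

Two questions remain. First, does depth have consequences for the data? The same tests (1.1)–(1.2) are obtained whether the context is real or formal. Second, can data show that two factors act on a common mechanism? Factors that operate two separate switches, wired in series, already interfere. Many authors doubt that patterns of risk can reveal more (Siemiatycki and Thomas, 1981; Thompson, 1991; Clayton, 2009).

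We answer the two questions together. Real conditions can be counted, whereas a formal context may be as large as we please. We show that, for tame mechanisms and smooth risk surfaces with values in $(0,1)$, *the risks force two factors to share a threshold exactly when the order of additive interaction exceeds the number of hidden conditions*. If that number is unrestricted, no such surface forces a shared threshold. If it is $d$, an interaction of order $m$ forces a threshold shared by at least $m/d$ factors.

Tests of the type (1.1)–(1.2) have been extended to many factors (VanderWeele and Richardson, 2012), to dichotomized continuous factors (VanderWeele and others, 2011), and to stochastic responses (Ramsahai, 2013; Berzuini and Dawid, 2016). None of these extensions uses the dimension of the context. The distinction between shared and separate thresholds descends from that between similar and independent joint action in bioassay (Bliss, 1939; Hewlett and Plackett, 1959).

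The closest mathematical result that we know is due to Lee and Salanié (2018). They study a Boolean function of $J$ comparisons, each between its own unobservable and its own threshold, and show that the $J$th mixed derivative of its probability is a multiple of the density of the unobservables. Also related is the fact that a mixed derivative of the volume of a simple polytope vanishes unless the corresponding facets meet (see Timorin, 1999). In our problem the number, shape and arrangement of the thresholds are unknown, and the context need not have a density.

We make two further contributions. One is a complete graphical criterion for the interactions that a tame causal diagram permits, which covers total effects in the presence of stochastic mediators. The other is a pair of tests for finite designs, valid for independent and monotonically acting conditions.

## 2. MAIN EXAMPLE

The experts consulted by Berzuini and Dawid (2013) regarded early myocardial infarction as determined, given the measured risk factors, by a few physiological conditions. Suppose that three continuous factors have multiplicative effects on its risk:

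$$R(x)=r_1r_2r_3,\qquad r_i=\exp(\alpha_i+\beta_ix_i)<1,\quad \beta_i>0.$$

Let $U_1,U_2,U_3$ be independent and uniform on $[0,1]$. Each of the following mechanisms generates $R$:

$$Y=1\{U_1<r_1\}\,1\{U_2<r_2\}\,1\{U_3<r_3\}, \tag{2.1}$$

$$Y=1\{U_1<r_1r_2\}\,1\{U_2<r_3\}, \tag{2.2}$$

$$Y=1\{U_1<r_1r_2r_3\}. \tag{2.3}$$

All three exhibit interference, but their biology differs. In (2.1), each factor has its own site of action, and an individual's critical dose of one factor is not shifted by small changes in another. In (2.2), the first two factors contribute to a single quantity, so that a little more of one can be offset by a little less of the other. In (2.3), all three do so.

In these examples, sharing increases as the number of conditions falls. One might hope to avoid this by using many separate switches, intricately wired, with thresholds that depend on two conditions in complicated ways. We shall show that no tame construction succeeds. With two conditions, some pair of factors must share a threshold. With one condition, all three must.

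## 3. DEEP DETERMINISM AND SHARED THRESHOLDS

Let the factors $X=(X_1,\dots,X_k)$ take values in $\mathcal X=[0,1]^k$. A *model of dimension $d$*, where $d\ge1$, consists of a function $f:\mathcal X\times\mathbb R^d\to\{0,1\}$ and a distribution $\mu$ for the context $U\in\mathbb R^d$. When $X$ is set to $x$, the response is $Y=f(x,U)$. The model generates the *risk surface*

$$R(x)=\int f(x,u)\,\mu(du).$$

We call the model *monotone* if $f$ is non-decreasing in $x$.

Some regularity is needed for $d$ to have meaning, since a Borel function can encode many real numbers in one. Fix an o-minimal expansion of the real field, and call a set or function *tame* if it is definable in that structure. For example, the tame functions may be taken to include everything built in finitely many steps from arithmetic operations, comparisons, exponentials, logarithms and analytic functions on compact boxes (van den Dries and Miller, 1994). A model is tame if $f$ is tame. No restriction is placed on $\mu$.

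**DEFINITION 3.1 (Shared threshold)** An interior point $x$ of $\mathcal X$ is a *threshold point* in context $u$ if, on a neighborhood of $x$, there is a $C^1$ function $g$ with $g(x)=0$ and non-vanishing gradient such that $f(\cdot,u)=1$ where $g>0$ and $f(\cdot,u)=0$ where $g<0$. Factor $i$ is *involved* at $x$ if $\partial_ig(x)\ne0$. A set of factors *shares a threshold* in context $u$ if all its members are involved at one threshold point.

The definition does not depend on the choice of $g$, nor on any representation of $f$ by a circuit. It is unchanged by recoding $Y$. We write $\mathcal H$ for the family of non-empty sets that share a threshold with positive $\mu$-probability. A model is *separate* if $\mathcal H$ contains no set with two or more members.

**DEFINITION 3.2 (Interference)** In a monotone model, two factors *interfere* in context $u$ if, for some two levels of each and some fixed levels of the other factors, $f=1$ when both are at their higher level and $f=0$ in the other three cases.

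This is the notion of Berzuini and Dawid (2013), applied to two levels of each factor. In a monotone model, a shared threshold implies interference (§S.4). Mechanism (2.1) shows that the converse fails.

**DEFINITION 3.3 (Additive interaction)** For a non-empty set $S$ of factors, write $\partial_S=\prod_{i\in S}\partial_i$. We say that $S$ *interacts* if, on some non-empty open set, $R$ agrees almost everywhere with a $C^{|S|}$ function whose derivative $\partial_S$ does not vanish. The *order* $m(R)$ is the largest size of an interacting set, or $0$ if there is none.

A crease in the surface, as in $\min(x_1,x_2)$, does not count as an interaction. We call $R$ *smooth* if it is $C^k$ on $\mathcal X$. The finite counterpart of $\partial_S$, for a box $[a,b]\subseteq\mathcal X$, is the contrast

$$\Delta_Sh[a,b]=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,h(b_T,a_{T^c}).$$

## 4. ASSUMPTIONS AND TESTING

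Let $\sigma$ indicate whether $X$ is manipulated or observed. The following conditions connect §3 with observational data.

**CONDITION 4.1 (Structural conditions)**

1. Under intervention, $Y=f(X,W,U)$, where $W$ is observed and $U\in\mathbb R^d$ is not.
2. For each value of $W$, the function $f$ is tame.

**CONDITION 4.2 (Causal conditions)** For some observed $C\supseteq W$:

1. $Y\perp\!\!\!\perp\sigma\mid(X,W,U)$;
2. $U\perp\!\!\!\perp(X,\sigma)\mid C$;
3. in the stratum $C=c$ under study, $X$ has a positive observational density on $\mathcal X$.

The first two causal conditions are those of Berzuini and Dawid (2013). We do not need the factors to be independent. Under these conditions, the observational risk $P(Y=1\mid X=x,C=c)$ agrees almost everywhere with the risk surface of a tame model of dimension $d$. From now on we fix the stratum and suppress it.

**THEOREM 4.1** In a tame model of dimension $d$, every interacting set is contained in the union of at most $d$ members of $\mathcal H$. In particular, if $m(R)\ge1$, some $\lceil m(R)/d\rceil$ factors share a threshold with positive probability.

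All proofs are in the supplementary material. The idea is that, at a typical $x$, at most $d$ thresholds can be critical in the same individual. The proof must also deal with thresholds that touch or coincide, and with distributions concentrated where they do. Since the hypothesis is unaffected by multiplying $R$ by a constant, relative risks suffice to check it.

The next result shows that the theorem is exact.

**THEOREM 4.2** Let $R$ be smooth, with $0<R<1$.

(a) $R$ is generated by a separate tame model of dimension $d$ if and only if $m(R)\le d$.

(b) If $d\ge k$ and $\partial_iR>0$ on $\mathcal X$ for every $i$, that model can also be chosen monotone.

(c) Let $R$ be a polynomial, and let $\mathcal G$ be a family of sets of factors that includes all singletons. Then $R$ is generated by a tame model of dimension $d$ in which each member of $\mathcal H$ lies within a member of $\mathcal G$ if and only if every interacting set is covered by at most $d$ members of $\mathcal G$.

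Formal determinism allows $d=k$. It therefore cannot infer a shared threshold from any such surface, and by (b) monotonicity does not help when the effects are strictly positive. A bound on $d$ supplies the missing information. For standard regression models, the resulting conclusion can be stated exactly.

**COROLLARY 4.3** Let $R(x)=F(\beta_0+\sum_i\beta_ix_i)$, with every $\beta_i\neq0$. Suppose that, on the range of the linear predictor, $F$ is $C^k$, takes values in $(0,1)$, and has $F^{(k)}\not\equiv0$. Among the tame models of dimension $d$ that generate $R$, the least possible size of the largest member of $\mathcal H$ is $\lceil k/d\rceil$.

This covers logistic, probit and log-linear risks.

### 4.1 *Interference under deep vs. formal determinism*

Counting the conditions also yields new evidence of interference.

**COROLLARY 4.4** A smooth risk surface is generated by a monotone tame model of dimension $d$ in which, almost surely, no two factors interfere, if and only if both of the following hold:

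$$(-1)^{|S|-1}\partial_SR\ge0\quad\text{for all non-empty }S, \tag{4.1}$$

$$\partial_SR\equiv0\quad\text{whenever }|S|>d. \tag{4.2}$$

Condition (4.1) is the familiar requirement that $1-R$ be a multivariate survival function. For $|S|=2$ it is the absence of superadditivity. It is the whole content of the null hypothesis when the context is unrestricted. Condition (4.2) is precisely what a tame context of dimension $d$ adds.

### 4.2 *Causal diagrams*

There may be many hidden conditions, of which only a few reach the places where the factors act. Such knowledge can be expressed in a diagram.

Consider a finite directed acyclic graph in which the factors are roots and every other node is $Y$ or an ancestor of $Y$. Each factor is also an ancestor of $Y$, and counts as continuous. Every remaining node is marked as *continuous* or *discrete*, and as *functional* or *stochastic*. The node $Y$ is discrete and binary. A hidden condition is a stochastic root.

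In a *tame model on the diagram*:

- continuous nodes are real-valued, and discrete nodes take finitely many values;
- each stochastic node $v$ has a real error $\varepsilon_v$, and the errors have an arbitrary joint distribution, unaffected by setting $X$;
- each non-factor node is a tame function of its parents and, if stochastic, of its error;
- for a continuous node, this function is continuous in the continuous parents.

The risk $R(x)$ now describes the total effect of setting $X=x$.

A *continuous path* is a directed path whose nodes, except possibly the last, are continuous. A single node counts as such a path. For a discrete node $v$, let $e(v)$ be the set of factors with a continuous path to $v$. Call a set $J$ of discrete nodes *supplied* if there are vertex-disjoint continuous paths, one ending at each member of $J$, that all start at stochastic nodes.

**THEOREM 4.5** A set $S$ interacts in some tame model on the diagram if and only if

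$$S\subseteq\bigcup_{v\in J}e(v)\quad\text{for some supplied set }J. \tag{4.3}$$

If (4.3) fails, then every tame model on the diagram has a closed null set $N\subset\mathcal X$, not depending on the error distribution, such that $\Delta_SR[a,b]=0$ for every box disjoint from $N$.

For example, let any number of hidden conditions influence one continuous susceptibility $Z$. Let $X_1$ act only on a functional switch with parents $(X_1,Z)$, and $X_2$ only on another with parents $(X_2,Z)$. The two switches cannot both be supplied, since both paths would pass through $Z$. The risk is therefore locally additive off a null set, whatever stochastic mediators lie between the switches and $Y$. A smooth two-factor interaction refutes this diagram.

If every discrete node is stochastic, (4.3) always holds. The constraints thus arise from functional nodes. They are of a different kind from the additional conditional independences that such nodes imply (Geiger and others, 1990). Our use of disjoint paths is akin to that of Sullivant and others (2010) for rank constraints in linear Gaussian models.

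### 4.3 *Finite designs*

We now replace tameness by independence and monotonicity of the hidden conditions, and obtain inequalities among finitely many risks. Let $d\ge2$ and $q=1-1/d$. Let $G_d$ be the survival function of the gamma distribution with shape $d$ and unit scale, and put

$$B_d(\rho)=q^{1-d}\,G_d\{q\,G_d^{-1}(\rho)\}.$$

**THEOREM 4.6** Suppose that the $d$ components of $U$ are independent and that all the functions below are Borel.

(a) Let the factors be binary, and let $f$ be non-decreasing in both $x$ and $u$. Let $\rho>0$ be the risk when all factors are present, and $\delta_i$ the fall in risk when factor $i$ alone is removed. If, almost surely, no two factors interfere, then

$$\sum_{i=1}^k\delta_i^{\,q}\le\min\{1,B_d(\rho)\}. \tag{4.4}$$

(b) Let $|S|=m$, and fix the factors outside $S$. Suppose that each $i\in S$ acts only through $s$ switches $1\{x_i>T_{il}(u)\}$, $l=1,\dots,s$, with each $T_{il}$ monotone in each coordinate of $u$. The response may be any function of the switches and of $u$. Then, for any grid with $n$ intervals for each factor in $S$,

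$$\sum_{\text{cells }[a,b]}\big|\Delta_SR[a,b]\big|^q\le 2^{(m-1)q}s^m\,mn. \tag{4.5}$$

For comparison, the bound on the $\delta_i$ that is available with an unrestricted context is $\sum_i\delta_i\le\rho$. For $k=2$, its violation is excess risk (1.1).

If $\partial_SR$ is continuous and non-zero on a box, then on equally spaced grids in that box the left side of (4.5) grows like $n^{m/d}$. Thus (4.5) eventually fails whenever $m>d$, whatever the value of $s$.

## 5. ILLUSTRATIVE ANALYSES

The following risk surfaces are hypothetical, and we ignore sampling error.

### 5.1 *Analysis with continuous factors*

Assume a tame mechanism with four hidden conditions. If ten continuous factors follow a logistic model with non-zero coefficients and no product terms, Corollary 4.3 shows that some three of them share a threshold. It also shows that the risks cannot force four to do so.

Next let five factors have risk $1-\prod_{i=1}^5(1-x_i/10)$. This is a noisy OR, the model that Berzuini and Dawid (2016) take to express absence of mechanistic interaction. It satisfies (4.1), so no test valid for an unrestricted context can find interference. But its order is five. With four conditions, two of the factors must share a threshold and, if the mechanism is monotone, must interfere.

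### 5.2 *Analysis with binary factors*

Let the baseline risk be $0.05$, and let each of ten binary factors add exactly $0.05$. With an unrestricted context, each individual could be susceptible to at most one factor, so there is no evidence of interference. With four conditions satisfying the assumptions of Theorem 4.6(a), however,

$$\sum_i\delta_i^{3/4}=10\times0.05^{3/4}\approx1.06>1,$$

and interference is established.

The second bound in (4.4) is useful for rare events. Let $d=2$, let the baseline risk be $0.002$, and let each of twenty factors add $0.0004$. Then $\sum_i\delta_i^{1/2}=0.40$, which exceeds $B_2(0.01)\approx0.31$.

## 6. DISCUSSION

Berzuini and Dawid (2013) held that deep determinism is a substantive assumption, while formal determinism is not. Our results give that distinction an observable form. For a tame mechanism, the order of additive interaction is at most the number of hidden conditions multiplied by the size of the largest group of factors sharing a threshold. For smooth risks in $(0,1)$, this is the only obstacle to an explanation by separate switches.

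There are several limitations. The bound on $d$ must come from subject-matter knowledge, because any tame surface is generated with $d=1$ by $Y=1\{U<R(x)\}$. An investigator unwilling to assume a bound may read Theorem 4.1 as a lower bound on the number of conditions needed to explain the data without sharing. As with the existence statements usually drawn from (1.1)–(1.2), the conclusion concerns some individuals, and we give no lower bound on their proportion. The converse for a general pattern of sharing, Theorem 4.2(c), is proved only for polynomial surfaces. Finally, high-order contrasts are hard to estimate, and (4.5) may need fine grids. The two-factor consequences of Theorem 4.5, and inequality (4.4), are the results closest to practical use.

## SUPPLEMENTARY MATERIAL

### S.1 *Tame sets and a lemma*

We use the following standard facts (van den Dries, 1998, Chapters 1, 3, 4, 6 and 7).

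- **(T1)** Anything defined from tame objects by a first-order formula is tame. A tame set is a finite Boolean combination of open tame sets.
- **(T2)** A tame subset of $\mathbb R^n$ is Lebesgue null if and only if its dimension is below $n$. Tame maps do not increase dimension. For non-empty tame $E$, we have $\dim(\bar E\setminus E)<\dim E$. The points over which the fiber of $E$ has dimension $j$ form a tame set $A$, and the part of $E$ above $A$ has dimension $\dim A+j$.
- **(T3)** Every point of $\bar E\setminus E$ is the limit of a tame curve in $E$.
- **(T4)** Given finitely many tame sets, $\mathbb R^n$ has a finite partition, compatible with them, into connected tame $C^1$ submanifolds, called cells.

**LEMMA S.1** Let $w_1,\dots,w_n$ be tame real functions on $\mathcal X\times\mathbb R^d$, continuous in $x$, with $w_j$ depending on $x$ only through $x_{e_j}$. Let $S$ be non-empty, and call $J$ *covering* if $S\subseteq\bigcup_{j\in J}e_j$. Suppose that, for each covering $J$ and each $x$,

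$$\dim\{(w_j(x,u))_{j\in J}:u\in\mathbb R^d\}<|J|.$$

Put $\Omega_u=\{x:w_j(x,u)>0\text{ for all }j\}$. Then there is a closed null set $N$ with the following property. For every $u$, and every function $h$ that is locally constant on $\Omega_u$ and zero elsewhere, $\Delta_Sh[a,b]=0$ for all boxes disjoint from $N$.

*Proof.* We move the thresholds into general position and then pass to a limit. Define

$$\Gamma=\{(c,x)\in(0,1)^n\times\mathcal X:\ \text{for some }u\text{ and some covering }J,\ w_j(x,u)=c_j\text{ for all }j\in J\}.$$

The fiber of $\Gamma$ over each $x$ has dimension below $n$, so $\dim\Gamma<n+k$. By (T2), the fiber $\Gamma_c$ has dimension below $k$ for almost all $c$. By (T3), there is a tame curve $c(t)$, $0<t<1$, of such points, with $c(t)\to0$ as $t\to0$.

The set $E=\{(t,x):x\in\Gamma_{c(t)}\}$ has dimension at most $k$. Let $N=\{x:(0,x)\in\bar E\}$. This set is closed. It is null because $\{0\}\times N\subseteq\bar E\setminus E$.

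Let $[a,b]$ be disjoint from $N$. By compactness, it is disjoint from $\Gamma_{c(t)}$ for all small $t$. For such $t$, put

$$h_t(x)=h(x)\prod_j1\{w_j(x,u)>c_j(t)\}.$$

Take $x\in[a,b]$. If $x\notin\Omega_u$, then $h_t=0$ near $x$. If $x\in\Omega_u$, then $h$ is constant near $x$, as is every indicator with $w_j(x,u)\ne c_j(t)$. The remaining indices are not covering, since $x\notin\Gamma_{c(t)}$. In either case, on some neighborhood of $x$, the function $h_t$ does not depend on one of the factors in $S$.

By compactness, $\Delta_Sh_t$ vanishes on all sufficiently small sub-boxes of $[a,b]$. Contrasts add under subdivision in the directions of $S$, so $\Delta_Sh_t[a,b]=0$. Finally, $h_t\to h$ pointwise as $t\to0$. ∎

### S.2 *Proof of Theorem 4.1*

Suppose that $S$ is not covered by $d$ or fewer members of $\mathcal H$. We show that it does not interact.

*Step 1: the thresholds lie in null cylinders.* Near a threshold point, the surface $g=0$ is the intersection of the closures of the interiors of $\{f=0\}$ and $\{f=1\}$. Being a threshold point means that this set is locally a $C^1$ graph, with $f$ taking different constant values on its two sides. This is a first-order property of $(x,u)$, and so is the involvement of a given factor.

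Let $T_e(u)$ be the set of threshold points near which every threshold point involves exactly the factors in $e$. Near such a point, the surface is a graph $x_i=\phi(x_{-i})$ with $i\in e$, and $\partial_l\phi=0$ for $l\notin e$. The projection of $T_e(u)$ on $\mathbb R^e$ is therefore covered by countably many graphs, and is null. By (T2), its closure $Z_e(u)$ is null.

For $e\in\mathcal H$, define

$$w_e(x,u)=\min\{1,\operatorname{dist}(x_e,Z_e(u))\},$$

with value $1$ if $Z_e(u)$ is empty. These functions are tame, and continuous in $x$. A covering family has more than $d$ members, whereas a tame image of $\mathbb R^d$ has dimension at most $d$. Lemma S.1 therefore applies and provides a set $N$. Each $\Omega_u$ has full measure in $\mathcal X$.

For $\mu$-almost every $u$, we have $T_e(u)=\emptyset$ for all $e\notin\mathcal H$. Fix such a $u$. In any open neighborhood of a threshold point, choose a threshold point whose set $e$ of involved factors is maximal. By continuity of the gradient, it belongs to $T_e(u)$. Thus every threshold point lies in the closure of some $T_e(u)$, and $\Omega_u$ contains no threshold point.

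*Step 2: $f(\cdot,u)$ agrees almost everywhere with a function that is locally constant on $\Omega_u$.* Take a cell decomposition compatible with $\mathcal X$ and $\{x:f(x,u)=1\}$. Let $K$ be the closure of the union of the cells of dimension at most $k-2$ and the sets $\bar D\setminus D$, for cells $D$ of dimension $k-1$. Then $\dim K\le k-2$.

Given a point of $\Omega_u$, let $O\subseteq\Omega_u$ be the intersection of a small open ball about it with the interior of $\mathcal X$. A point of $O\setminus K$ either lies in an open cell, or has a neighborhood divided by a single $C^1$ hypersurface into two parts, each within an open cell. In the second case, $f$ takes the same value on both parts, because the point is not a threshold point.

Hence $f(\cdot,u)$ is almost everywhere constant near each point of $O\setminus K$. This set is connected, since $O$ is convex and $K$ is a finite union of submanifolds of codimension at least two. So $f(\cdot,u)$ is almost everywhere constant on $O$, which proves the claim.

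*Step 3: integration.* Let $Q$ be a box with non-empty interior, disjoint from $N$. By Step 2 and Lemma S.1, for $\mu$-almost every $u$ we have $\Delta_Sf(\cdot,u)[a,b]=0$ for almost all pairs $a<b$ in $Q$. By Fubini's theorem, $\Delta_SR[a,b]=0$ for almost all such pairs.

If $S$ interacted, we could choose $Q$ inside the open set of Definition 3.3. For almost all $a<b$, the contrast would then be the integral of a continuous non-vanishing derivative, and so would be non-zero. This is a contradiction. ∎

### S.3 *Proofs of Theorem 4.2 and Corollary 4.3*

Necessity in (a) and (c) follows from Theorem 4.1. For the constructions we use two observations.

First, finitely many models with bounded contexts in $\mathbb R^d$ can be mixed without increasing $d$, by translating their contexts to disjoint regions.

Second, suppose that $f(\cdot,u)$ is locally constant off finitely many closed null cylinders $\{x:x_e\in Z\}$. Then the factors involved at any threshold point all belong to one of these sets $e$. Indeed, the cylinders cover the threshold surface near that point, so one of them contains a relatively open piece of it, on which those factors are still involved. If such a factor $i$ were outside $e$, translating the piece in direction $i$ would fill an open subset of the cylinder, which is impossible.

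*Part (c).* Let $\eta=\min_{\mathcal X}\min(R,1-R)>0$. Partition $\mathcal X$ into cubes of side $1/n$. On the cube with lowest corner $a$, put $z=n(x-a)$ and write

$$R=R(a)+\sum_{\alpha\ne0}c_\alpha z^\alpha.$$

For large $n$, we have $\sum|c_\alpha|\le\eta$ on every cube. Then $R$ is a convex combination of $0$, $1$, the $z^\alpha$ with $c_\alpha>0$, and the $1-z^\alpha$ with $c_\alpha<0$.

If $c_\alpha\ne0$, the support of $\alpha$ interacts. Hence $z^\alpha=p_1\cdots p_d$, where each $p_l$ is a monomial, possibly $1$, in the variables of one member of $\mathcal G$. For $U$ uniform on $[0,1]^d$, the response $\prod_l1\{U_l<p_l\}$ has mean $z^\alpha$.

To form the convex combination, divide the range of $U_1$ into intervals with the required lengths, and rescale each to $[0,1]$. Doing this on each cube gives a semialgebraic model that generates $R$. In each context, $f$ changes only on grid hyperplanes and on level sets of non-constant monomials $p_l$. The second observation completes the proof.

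*Part (a).* Write $\|r\|$ for the largest of the suprema of $|r|$ and the $|\partial_Sr|$. Put $\pi_S=\prod_{i\in S}1\{x_i>t_i\}$. Every smooth $r$ satisfies

$$r(x)=r(0)+\sum_{S\ne\emptyset}\int_{[0,1]^S}\partial_Sr(t_S,0)\,\pi_S\,dt_S. \tag{S.1}$$

Suppose that $\partial_Sr\equiv0$ for $|S|>d$ and that $\|r\|$ is small. Splitting each derivative into its positive and negative parts, we see that $\tfrac12+r$ is a mixture of constants and of the responses $\pi_S$ and $1-\pi_S$, with random contexts $t_S$. It therefore has a separate tame model of dimension $d$.

Choose $\epsilon>0$ so that $R_1=(R-\epsilon/2)/(1-\epsilon)$ takes values in $(0,1)$. Let $P$ be the tensor-product Bernstein polynomial of $R_1$ of degree $n$. It takes values in $(0,1)$, and $\|P-R_1\|\to0$ as $n\to\infty$. The coefficients of $\partial_SP$ are multiples of contrasts $\Delta_SR_1$, so $m(P)\le d$. By (c), $P$ has a separate tame model of dimension $d$. For large $n$, so does the mixture

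$$R=(1-\epsilon)P+\epsilon\Big\{\tfrac12+\tfrac{1-\epsilon}{\epsilon}(R_1-P)\Big\}. \tag{S.2}$$

*Part (b).* We make both components of (S.2) monotone.

If $R_1$ is non-decreasing with values in $[0,1]$, its Bernstein polynomial is $E\,R_1(N_1/n,\dots,N_k/n)$, where $U$ is uniform on $[0,1]^k$ and

$$N_i=\sum_{j=1}^n1\big\{U_i<P(\mathrm{Bin}(n,x_i)\ge j)\big\}.$$

Each $N_i$ is a non-decreasing step function of $x_i$. On the grid, $R_1$ is a finite mixture of non-decreasing indicators. Thus $P$ has a monotone separate tame model of dimension $k$.

Next let

$$\psi_S=\frac1{|S|}\Big(\sum_{i\in S}1\{x_i>t_i\}-\pi_S\Big).$$

This is a non-decreasing function of the switches with values in $[0,1]$, and so is a finite mixture of non-decreasing Boolean functions of them. Put $\gamma=1/\{2^k(k+2)\}$ and $R_0=\gamma(1+2^{k-1}\sum_ix_i)$. By (S.1),

$$R_0+r=\gamma+r(0)+\sum_{S\neq\emptyset}\int\big[\{\gamma+\partial_Sr(t_S,0)\}\pi_S+\gamma|S|\psi_S\big]dt_S.$$

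If $\|r\|\le\gamma$, the weights are non-negative and total at most one. Placing the remaining weight on the response $0$ gives a monotone separate tame model for $R_0+r$.

For small $\epsilon$, the function $R_1=(R-\epsilon R_0)/(1-\epsilon)$ is increasing, with values in $(0,1)$. Now use (S.2) with $R_0$ in place of $\tfrac12$. ∎

*Corollary 4.3.* The full mixed derivative of $R$ is $F^{(k)}\prod_i\beta_i$. Hence $m(R)=k$, and Theorem 4.1 gives the lower bound.

For the upper bound, divide the factors into $\min(d,k)$ non-empty blocks of size at most $\lceil k/d\rceil$. Then $R$ is a smooth function of the block sums of the $\beta_ix_i$, rescaled to $[0,1]$. Apply Theorem 4.2(a) with these sums as the factors. In each context, the model constructed there changes only at finitely many values of each block sum. By the second observation, every member of $\mathcal H$ lies within a block. ∎

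### S.4 *Proof of Corollary 4.4*

Suppose that factors $i$ and $j$ are involved at a threshold point of a monotone model. Then $\partial_ig$ and $\partial_jg$ are positive there. For $l=i,j$, take the two levels $x_l-2\epsilon/\partial_lg$ and $x_l+\epsilon/\partial_lg$. At the four resulting points, $g$ equals $-4\epsilon,-\epsilon,-\epsilon,2\epsilon$, up to $o(\epsilon)$. So the two factors interfere. A model without interference is therefore separate, and Theorem 4.1 gives (4.2).

Now fix a context without interference. If $f(x,u)=1$, choose a minimal set $T$ with $f((x_T,0),u)=1$. Any two members of $T$ would interfere, so $|T|\le1$. Consequently

$$1-f(x,u)=\prod_i\{1-f((x_i,0),u)\}.$$

The terms of this product are non-negative and non-increasing. Hence $(-1)^{|S|}\Delta_S(1-f)\ge0$, and (4.1) follows. This step uses neither tameness nor the value of $d$.

Conversely, assume (4.1) and (4.2). Expanding about the corner $\mathbf 1=(1,\dots,1)$ gives

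$$1-R(x)=1-R(\mathbf 1)+\sum_{1\le|S|\le d}\int_{[0,1]^S}(-1)^{|S|-1}\partial_SR(t_S,\mathbf 1)\prod_{i\in S}1\{x_i\le t_i\}\,dt_S.$$

The weights are non-negative and total $1-R(0)\le1$. Thus $R$ is a mixture of constants and of the responses $\max_{i\in S}1\{x_i>t_i\}$, with contexts of dimension at most $d$. None of these responses exhibits interference. ∎

### S.5 *Proof of Theorem 4.5*

*Necessity.* Suppose that (4.3) fails. Fix an assignment $\tau$ of values to all the discrete nodes. With these nodes held at $\tau$, each continuous node is a tame function $z_v(x,\varepsilon)$, continuous in $x$.

The system actually takes the values $\tau$ if and only if the mechanism of every discrete node $v$, evaluated at these inputs, returns $\tau_v$. For each $v$, this is a tame condition on its continuous parents and its error. By (T1), its indicator is an integer combination of indicators of open tame sets. Each of the latter has the form $1\{g>0\}$, where $g$ is the distance to the complement, truncated at $1$.

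Multiply over $v$, and sum over the assignments with $\tau_Y=1$. This expresses $Y$ as a finite integer combination of terms

$$\prod_{v\text{ discrete}}1\{w_v(x,\varepsilon)>0\}, \tag{S.3}$$

where $w_v$ is tame, is continuous in $x$, and depends on $x$ only through $x_{e(v)}$.

Let $J$ cover $S$. Then $J$ is not supplied. Apply Menger's theorem to the graph with all arrows out of discrete nodes deleted. It gives a set $M$ of fewer than $|J|$ nodes that meets every continuous path from a stochastic node to $J$.

Trace back from a member of $J$ through continuous nodes, stopping on reaching $M$. No stochastic node outside $M$ is met. Hence, for fixed $x$, the vector $(w_v)_{v\in J}$ is a tame function of at most $|M|$ numbers: the $z_v$ for continuous $v\in M$, and the $w_v$ for $v\in M\cap J$. Its range therefore has dimension below $|J|$.

Lemma S.1 now applies to each term (S.3). Let $N$ be the union of the finitely many null sets obtained, and integrate over $\varepsilon$. This proves the last assertion of the theorem, and shows that $S$ does not interact.

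*Sufficiency.* Let $J$ satisfy (4.3). Take the discrete nodes to be binary, and the errors to be independent with $C^\infty$ densities supported in $[0,1]$. Give each non-factor node $v$ a score $\ell_v$, a linear combination of its continuous parents and its error (if any), with positive coefficients. Define the mechanisms as follows.

- A continuous node equals $\ell_v$ minus $\kappa$ times the number of its discrete parents that equal $0$.
- A discrete node equals $1$ if and only if all its discrete parents equal $1$ and $\ell_v>\theta_v$. For $v\notin J$, set $\theta_v=-1$.

Let $\ell_v^*$ be the scores when all discrete nodes are held at $1$. They are non-negative and bounded. If $\ell_v^*>\theta_v$ for all $v\in J$, then every discrete node equals $1$. Otherwise some discrete node equals $0$. Given $\theta$, we can choose $\kappa$ so large that all its discrete descendants then equal $0$, so that $Y=0$. Thus

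$$R(x)=P(Lx+\Lambda\varepsilon>\theta_J),\qquad\text{where }\ell_J^*=Lx+\Lambda\varepsilon.$$

For $i\in S$, the column $L_i$ is non-zero, by (4.3) and the positivity of the coefficients.

Give coefficient $1$ to the arrows of the supplying paths and to the errors at their starting nodes. If all other coefficients were zero, $\Lambda$ would have rank $|J|$. It keeps this rank when they are small and positive. Then $\Lambda\varepsilon$ has a compactly supported $C^\infty$ density $p$, and a smooth joint survival function $G$. We have

$$\partial_SR(x)=\pm(DG)(\theta_J-Lx),\qquad D=\prod_{i\in S}(L_i\cdot\nabla).$$

If $DG\equiv0$, then $Dp\equiv0$. That is impossible, since the symbol of $D$ is a non-zero polynomial and the Fourier transform of $p$ is non-zero near the origin. Choose $\theta_J$ so that $DG(\theta_J-Lx)\neq0$ at the center of $\mathcal X$, and then choose $\kappa$. In this model $S$ interacts. ∎

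### S.6 *Proof of Theorem 4.6*

The argument uses projections of incomparable sets. For related inequalities, see Seymour (1973) and Engel and others (2020).

By quantile transformations, we may take $U$ uniform on $(0,1)^d$. Write $|E|$ for volume, and $E^{(j)}$ for the projection of $E$ that omits coordinate $j$. Projections of Borel sets are Lebesgue measurable.

The functional form of the inequality of Loomis and Whitney (1949) states that, for non-negative $g_j$,

$$\int\prod_jg_j(u_{-j})^{1/(d-1)}du\le\prod_j\Big(\int g_j\Big)^{1/(d-1)};$$

see Finner (1992). Suppose that non-negative weights satisfy $\prod_j\omega_j(u_{-j})\ge1$ on $E$. Take $g_j=\omega_j1_{E^{(j)}}$, and use the inequality between geometric and arithmetic means. This gives

$$|E|^q\le\frac1d\sum_{j=1}^d\int_{E^{(j)}}\omega_j. \tag{S.4}$$

*Part (a).* Reflect the coordinates so that $f$ is non-increasing in $u$. Then $D=\{u:f(\mathbf 1,u)=1\}$ is a down-set of volume $\rho$. Let $E_i\subseteq D$ consist of the contexts in which $i$ is the only factor whose removal, on its own, prevents the event. A context with two such factors exhibits interference, so $|E_i|=\delta_i$.

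Let $u\in E_i$ and $u'\in E_l$, with $i\neq l$. If $u'\le u$, then the event would survive the removal of $l$ in context $u'$, because it does so in context $u$. This is a contradiction. By symmetry, $u$ and $u'$ are incomparable. Hence, for each $j$, the projections $E_i^{(j)}$ are disjoint.

Summing (S.4) over $i$, with $\omega_j=1$, gives $\sum_i\delta_i^q\le1$.

For the second bound, let $h_j(u_{-j})$ be the length of the section of $D$ in direction $j$, and take

$$\omega_j=h_j^{\,q}\prod_{l\ne j}u_l^{-1/d}.$$

On $D$ we have $h_j\ge u_j$, so $\prod_j\omega_j\ge1$. Since $h^q=q\int_0^ht^{-1/d}dt$, summing (S.4) now gives

$$\sum_i\delta_i^q\le q\int_D\prod_lu_l^{-1/d}\,du.$$

Among sets of volume $\rho$, the integral is largest for $\{u:-\sum_l\log u_l>\lambda\}$, where $\lambda=G_d^{-1}(\rho)$. For that set, the right side equals

$$q\int_\lambda^\infty e^{t/d}\,\frac{t^{d-1}e^{-t}}{(d-1)!}\,dt=q^{1-d}G_d(q\lambda)=B_d(\rho).$$

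*Part (b).* Let $\nu$ be one of the $s^m$ ways to select one switch for each factor in $S$. For a cell $Q=[a,b]$, put

$$E_{\nu Q}=\{u:a_i\le T_{i\nu_i}(u)<b_i\text{ for all }i\in S\}.$$

Along a line parallel to a coordinate axis, each selected threshold moves monotonically. For fixed $\nu$, the line therefore meets at most $m(n-1)+1\le mn$ of these sets. By (S.4) with $\omega_j=1$, we have $\sum_Q|E_{\nu Q}|^q\le mn$.

The contrast of $f(\cdot,u)$ on $Q$ is at most $2^{m-1}$ in absolute value. It is zero unless every factor in $S$ operates a switch within $Q$. Hence

$$|\Delta_SR[a,b]|\le2^{m-1}\sum_\nu|E_{\nu Q}|.$$

Raise this to the power $q$, use the subadditivity of $t\mapsto t^q$, and sum over the cells to obtain (4.5). ∎
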